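# Distribution-Free Monotone Selective Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective predictor should become more reliable as it abstains more often, but on a subpopulation the opposite can happen. The criterion of *monotonic selective risk* rules this out by requiring every group's risk–coverage curve to be monotone. It is known to hold under population-level assumptions. We determine when it can be enforced exactly from a finite sample, for $k$ overlapping groups whose labels are hidden at test time. As in conformal prediction, probabilities are taken over the calibration sample and the test point.

We give a polynomial-time procedure that, for every distribution and sample size, has exactly the requested coverage and a monotone curve in every group. Its usefulness depends on $k$ signed measures that record where each group's loss is above or below its mean. If these are linearly independent, the procedure strictly improves every group. With polynomially many samples, it also reproduces any strictly monotone score up to error $O(\sqrt{\log n/n})$. If they are linearly dependent, no procedure with a distribution-free guarantee against harm improves any group, at any sample size.

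## 1 Introduction

Prediction systems in medicine, lending and other sensitive applications are often allowed to pass difficult cases to a human. An operator who wants fewer errors lowers the coverage, that is, the fraction of inputs on which the system answers. This practice assumes that the remaining answers become more reliable.

Jones et al. [1] showed that the assumption can fail for the groups that most need it: abstention can raise average accuracy while lowering the accuracy of the worst-served group. Shah et al. [2] proposed *monotonic selective risk* as the corresponding requirement. It says that no group's risk may rise when coverage falls. They proved that it follows from sufficiency of the representation, or from exact calibration of its mean and variance. Both are properties of the unknown population, which training only approximates.

This leaves a basic question. **Can monotonic selective risk be guaranteed from finitely many samples, for every distribution, without losing the benefit of abstention?** Abstaining at random is monotone but useless. Testing a score and falling back on random abstention gives only an approximate guarantee, because a harmful score sometimes passes the test. Random abstention meets every constraint with equality, so it has no slack to absorb these errors.

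We answer the question with a two-stage procedure and a matching impossibility theorem. The first stage moves from random abstention toward a rank-based rule, as far as the data justify. The second stage adds a small correction whose mean benefits all groups at once. The benefit is proportional to a determinant. We multiply the first stage's contribution by an unbiased estimate of the same determinant, so that its errors vanish at least as fast as the benefit does.

Our contributions are as follows.

- We construct a procedure with exact coverage and exactly monotone group risks under every distribution (Theorem 7).
- Under a linear independence condition, we show that it leaves a strictly monotone score almost unchanged (Theorem 8).
- Under the same condition, we compete at a given coverage with the best harmless rule in any class of finite pseudo-dimension (Theorem 9).
- We prove that the condition is necessary for any improvement of any group (Theorem 10).

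## 2 Problem Formulation

An observation is $Z=(X,A,L)\sim P$. The feature $X$ lies in a standard Borel space $\mathcal X$. The vector $A\in\{0,1\}^k$ records group memberships, and $L\in[0,1]$ is the loss of a fixed predictor. We observe $n$ i.i.d. calibration points. For an independent test point we observe only $X$. All norms $\|\cdot\|_1$ of functions refer to the law of $X$.

If an input $x$ is accepted with probability $f(x)$, the selective risk of group $j$ is
$$
R_j(f)=\frac{\mathbb E[A_jLf(X)]}{\mathbb E[A_jf(X)]},
$$
defined when the denominator is positive.

**Monotone selection.** Fix coverage levels $0=\xi_0<\xi_1<\dots<\xi_J=1$, with $J\ge2$, that are multiples of $1/K$ for an integer $K$. A *selector* is a sequence of functions
$$
0=a_0\le a_1\le\dots\le a_J=1 .
$$
For $u\in[0,1]$, let $a(u)$ be the piecewise linear interpolation with $a(\xi_t)=a_t$. At level $u$, the input $x$ is accepted with probability $a(u)(x)$. Using one uniform variable for all levels makes the decisions nested.

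A *procedure* is a measurable, possibly randomized map from the sample to a selector $\hat a$. Write $\bar a_t(x)=\mathbb E\hat a_t(x)$. For the test point,
$$
\mathbb P(\text{accepted at level }u)=\mathbb E\,\bar a(u)(X),\qquad
\mathbb E[L\mid A_j=1,\text{ accepted at level }u]=R_j(\bar a(u)).
$$
We consider three properties. Each must hold for every $P$, $j$ and $u$, wherever the risks are defined.

- The procedure has *exact coverage* if $\mathbb E\,\bar a(u)(X)=u$.
- It is *monotone* if $R_j(\bar a(u))$ is nondecreasing in $u$.
- It is *harmless* if $R_j(\bar a(u))\le R_j(1)$.

Every monotone procedure is harmless.

**Degeneracy.** The *residual measure* of group $j$ is
$$
r_j(T)=\mathbb E\big[A_j\,(L-R_j(1))\,\mathbf 1\{X\in T\}\big],
$$
with $r_j=0$ if the group has probability zero. We call $P$ *degenerate* if $r_1,\dots,r_k$ are linearly dependent.

To quantify this, fix a measurable map $\psi$ from $\mathcal X$ to the unit ball of a separable Hilbert space $\mathcal H$. From two independent observations $Z,Z'$, form
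$$
Y=k^{-1/2}\big(A_jA_j'(L'-L)\,\psi(X)\big)_{j\le k}\in\mathcal H^k,\qquad \mu=\mathbb EY. \tag{1}
$$
Then $\|Y\|\le1$ and $\mu_j=-k^{-1/2}\,\mathbb E[A_j]\int\psi\,dr_j$. Define
$$
\sigma(y)=\min_{\|c\|_2=1}\Big\|\sum_jc_jy_j\Big\|,\qquad \sigma=\sigma(\mu).
$$
The function $\sigma(\cdot)$ is 1-Lipschitz on $\mathcal H^k$.

Call $\psi$ *separating* if $\int\psi\,d\nu\ne0$ for every nonzero finite signed measure $\nu$. One example is the Gaussian kernel feature map on Euclidean space. Another is $\psi=(2^{-l}\mathbf 1_{T_l})_{l\ge1}$, where the sets $T_l$ form a countable generating algebra. For a separating $\psi$, we have $\sigma>0$ exactly when $P$ is nondegenerate.

## 3 Related Work

**Selective Prediction and Groups.** The reject option goes back to Chow [3], and El-Yaniv and Wiener [4] developed the risk–coverage formulation. The closest works to ours are [1, 2] and Lee et al. [5], who use sufficiency to reduce disparities between groups. Their guarantees rest on conditions on the population. To our knowledge, neither an exact finite-sample guarantee nor a characterization of when one is useful was known.

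**Finite-Sample Guarantees.** Selective risk and other constraints can be certified with high probability [6, 7, 8]. Recent work controls the level of selective risk through stability [9] or within a hierarchy of groups [10]. These methods do not make group curves exactly monotone.

Woodworth et al. [11] observed that finite samples cannot ensure exact non-discrimination of a nontrivial realized predictor. Chzhen and Schreuder [12] obtain exact demographic parity on average over the sample, using ranks and visible group labels. Monotone learning [13] asks a related question about sample size in place of coverage.

**Techniques.** Lemma 2 is the rank argument of conformal prediction [14]. We use it as Xu, Guo and Wei [15] do, through an acceptance threshold that is symmetric in the calibration and test features. Lemma 6 is a generalized jackknife [16]. Bounded extrapolation weights are studied in [17, 18]. Determinants and adjugates have been used to remove the bias of matrix inversion [19]. The fact that expectations of statistics are polynomials in the distribution is classical in the theories of unbiased estimation and similar tests [20, 21].

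## 4 Method

Let $N=K\lfloor n/(5K)\rfloor$. Split the sample into block I with $N-1$ points, blocks II and III with $N$ pairs each, and one further point with feature $X_0$. Set
$$
\varepsilon=3\sqrt{\frac{2\log(50kK^8N)}{N}},\qquad
\delta=\frac{\varepsilon}{5K^4},\qquad
\beta=\frac1{10K^7N},
$$
$$
q=\Big\lfloor\frac{(\delta N)^{1/4}}{4k}\Big\rfloor,\qquad
\sigma_0=\sqrt{\frac{\log(k/\delta)}{q}} .
$$
Call $n$ *admissible* if $N\ge K$, $\varepsilon\le1$ and $q\ge1$. This holds once $n$ exceeds a fixed polynomial in $k$ and $K$. For other $n$ we return $\hat a_t=\xi_t$.

The construction below assumes that $n$ is admissible. Since $\varepsilon\ge3N^{-1/2}$ and $q\le N$,
$$
\frac{\delta}{K^3\sqrt q}\ge6\beta . \tag{2}
$$

### 4.1 Comparing Selective Risks

For bounded functions $f,f'$, define
$$
Q_j(f,f')=\mathbb E\big[A_jA_j'(L'-L)f(X)f'(X')\big].
$$
This form is bilinear and skew-symmetric, and $|Q_j(f,f')|\le\|f\|_1\|f'\|_1$. For nonnegative $f,f'$,
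$$
Q_j(f,f')=\mathbb E[A_jf]\;\mathbb E[A_jf']\;\big(R_j(f')-R_j(f)\big), \tag{3}
$$
where the right side is read as zero if either expectation vanishes.

**Lemma 1.** *Let $a$ be a selector with $Q_j(a_t,a_{t+1})\ge\kappa\ge0$ for $1\le t<J$. Then*
$$
Q_j(a(u),a(v))\ge(v-u)\kappa\qquad\text{for }\xi_1\le u\le v\le1 .
$$
*In particular, $R_j(a(u))$ is nondecreasing on $(0,1]$ wherever it is defined.*

*Proof.* We first show that $Q_j(a_s,a_t)\ge\kappa$ for $1\le s<t$. If $\mathbb E[A_ja_s]=0$, then $Q_j(a_s,\cdot)=0$, and hence $\kappa=0$. Otherwise both $\mathbb E[A_ja_i]$ and $R_j(a_i)$ are nondecreasing for $i\ge s$. Equation (3) then gives $Q_j(a_s,a_t)\ge Q_j(a_s,a_{s+1})\ge\kappa$.

If $u$ and $v$ lie in the same cell $[\xi_t,\xi_{t+1}]$, bilinearity gives
$$
Q_j(a(u),a(v))=\frac{v-u}{\xi_{t+1}-\xi_t}\,Q_j(a_t,a_{t+1})\ge(v-u)\kappa .
$$
Otherwise, round $u$ and $v$ independently to endpoints $\xi_I$ and $\xi_{I'}$ of their cells, with means $u$ and $v$. Then $I\le I'$, so
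$$
Q_j(a(u),a(v))=\mathbb E\,Q_j(a_I,a_{I'})\ge\kappa\,\mathbb P(I<I')\ge\kappa(v-u).
$$
The last claim follows from (3), because $R_j(a(u))$ is constant on $(0,\xi_1]$. ∎

### 4.2 First Stage: Coverage Control

Fix any measurable uncertainty score $g:\mathcal X\to\mathbb R$. Give each point an independent uniform variable $U$, and order points lexicographically by $(g(X),U)$. Almost surely this is the order of the uniform variables
$$
V=G(g(X)-)+U\,\big[G(g(X))-G(g(X)-)\big],
$$
where $G$ is the distribution function of $g(X)$. The population selector of $g$ and its *margin* are
$$
h_t^*(x)=\mathbb P(V\le\xi_t\mid X=x),\qquad
\gamma=\min_{j\le k,\ 1\le t<J}Q_j(h_t^*,h_{t+1}^*).
$$
We call $g$ *strictly monotone* under $P$ if $\gamma>0$.

Pool a test input $x$ with block I. Let $\hat h_t(x)$ be the probability, over its own variable $U$, that its rank is at most $N\xi_t$. Then $\hat h$ is a selector. Write $h_t=\mathbb E\hat h_t$.

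**Lemma 2.** *We have $\mathbb Eh_t(X)=\xi_t$ and $\mathbb E\|\hat h_t-h^*_t\|_1\le1/(2\sqrt N)$.*

*Proof.* The $N$ pooled points are exchangeable, and exactly $N\xi_t$ of them are selected. This gives the first claim.

The selected set and $\{i:V_i\le\xi_t\}$ are nested. Their symmetric difference therefore has size $|\mathrm{Bin}(N,\xi_t)-N\xi_t|$, whose mean is at most $\sqrt N/2$. By exchangeability, it contains the test index with probability at most $1/(2\sqrt N)$. This probability bounds $\mathbb E\|\hat h_t-h_t^*\|_1$. ∎

Monotonicity is a bilinear constraint, so a mixture of $h$ and random abstention need not inherit it. We connect the two by a path along which neighboring selectors can be mixed.

Start from $u^1_t=1-(J-t)/K^2$ for $1\le t\le J$. Call the gap $u_{t+1}-u_t$ *full* if it equals $\xi_{t+1}-\xi_t$. To obtain $u^{s+1}$ from $u^s$, find the smallest $t$ whose gap is not full and lower $u_t$ by $K^{-2}$. If $t>1$, the preceding gap was full before this move, and hence at least $2K^{-2}$. All gaps are multiples of $K^{-2}$, so throughout the process
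$$
u^s_J=1,\qquad K^{-2}\le u^s_{t+1}-u^s_t\le\xi_{t+1}-\xi_t,\qquad u^s_t\ge\xi_t . \tag{4}
$$
Each of the $J-1\le K-1$ moving coordinates is lowered at most $K^2$ times. The process thus ends at an index $S\le K^3$, with $u^S_t=\xi_t$ for all $t$. For a selector $a$ and $1\le t\le J$, put
$$
a^{[0]}_t=\xi_t,\qquad a_t^{[s]}=\frac{\xi_t}{u^s_t}\,a(u^s_t)\quad(1\le s\le S).
$$

**Lemma 3.** *Each $a^{[s]}$ is a selector, and $a^{[S]}=a$. If $\mathbb Ea_t(X)=\xi_t$ for all $t$, the same holds for $a^{[s]}$.*

*Suppose also that $Q_j(a_t,a_{t+1})\ge\kappa\ge0$ for $1\le t<J$. Let $m=(1-\theta)a^{[s]}+\theta a^{[s+1]}$, where $0\le s<S$ and $\theta\in[0,1]$. Then, for $1\le t<J$,*
$$
Q_j(m_t,m_{t+1})\ge
\begin{cases}2\theta\kappa/K^4,&s=0,\\ 2\kappa/K^4,&s\ge1.\end{cases}
$$

*Proof.* By (4), $u^s_{t+1}/u^s_t\le\xi_{t+1}/\xi_t$. Hence both $\xi_t/u^s_t$ and $a(u^s_t)$ are nondecreasing in $t$, and both equal 1 at $t=J$. So $a^{[s]}$ is a selector. The identity $a^{[S]}=a$ is immediate, and the coverage claim follows from $\mathbb Ea(u)(X)=u$.

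For $s\ge1$, Lemma 1 and (4) give
$$
Q_j\big(a_t^{[s]},a_{t+1}^{[s]}\big)\ge\xi_t\xi_{t+1}K^{-2}\kappa\ge2\kappa/K^4 .
$$
For such $s$, the selectors $a^{[s]}$ and $a^{[s+1]}$ differ at only one level. Thus $Q_j(m_t,m_{t+1})$ is affine in $\theta$, and the bound follows from the endpoints.

For $s=0$, every $u^1_t$ lies in $[\xi_{J-1},1]$. On this cell,
$$
a(u)=u+\frac{1-u}{1-\xi_{J-1}}\,(a_{J-1}-\xi_{J-1}).
$$
All the functions $a^{[1]}_t-\xi_t$ are therefore multiples of one function. By skew-symmetry, the constant and quadratic terms in $\theta$ vanish. Hence $Q_j(m_t,m_{t+1})=\theta\,Q_j(a_t^{[1]},a_{t+1}^{[1]})$. ∎

Block II decides how far to move along the path. Rank its $2N$ points, and estimate $Q_j(h_t^*,h_{t+1}^*)$ by averaging
$$
A_jA_j'(L'-L)\,\mathbf 1\{\mathrm{rank}(Z)\le2N\xi_t\}\,\mathbf 1\{\mathrm{rank}(Z')\le2N\xi_{t+1}\}
$$
over its $N$ pairs. Let $\hat\gamma$ be the smallest of these estimates. Let $\hat\mu$ be the average of (1) over the same pairs. Set
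$$
\hat\tau=\min\{\hat\gamma,\ \sigma(\hat\mu)-\sigma_0\},\qquad
\hat s=\min\Big\{S,\ \max\big\{0,\lfloor\hat\tau/(3\varepsilon)\rfloor\big\}\Big\}. \tag{5}
$$

**Lemma 4.** *The event $\mathcal E=\{|\hat\gamma-\gamma|\le\varepsilon,\ \|\hat\mu-\mu\|\le\varepsilon\}$ has probability at least $1-\beta$. On this event, $|\hat\tau-\tau|\le\varepsilon$, where $\tau=\min\{\gamma,\sigma-\sigma_0\}$.*

*Proof.* Put $x=\varepsilon/3$ and $p=e^{-Nx^2/2}=1/(50kK^8N)$. First replace the rank indicators by $\mathbf 1\{V\le\xi_t\}$ and $\mathbf 1\{V'\le\xi_{t+1}\}$. By Hoeffding's inequality, each resulting average is within $x$ of its mean, except with probability $2p$.

At each level $t<J$, the replacement changes $|\mathrm{Bin}(2N,\xi_t)-2N\xi_t|$ indicators. This is at most $Nx$, except with probability $2p$. At level $J$ nothing changes. On these events the replacement changes each average by at most $2x$.

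Finally, $\mathbb E\|\hat\mu-\mu\|\le N^{-1/2}\le x$. The bounded differences inequality gives $\|\hat\mu-\mu\|\le2x$, except with probability $p$. The total failure probability is at most $5kKp=\beta$. The last claim holds because $\sigma(\cdot)$ is 1-Lipschitz. ∎

### 4.3 Second Stage: Exact Risk Control

We now construct a direction that helps all groups under every distribution. For $y$ in the unit ball of $\mathcal H^k$, let $\Gamma=(\langle y_i,y_j\rangle)_{i,j\le k}$. Define
$$
F(y)=\det\big(I-(I-\Gamma)^q\big),\qquad
c(y)=\det\Big(\sum_{i=0}^{q-1}(I-\Gamma)^i\Big)\operatorname{adj}(\Gamma)\mathbf 1,
$$
$$
B(y)=\frac1{\sqrt{kq}}\sum_jc_j(y)\,y_j .
$$
Both $F$ and $B$ are polynomial maps of degree at most $D=2kq$. Here a polynomial map is a finite sum of bounded multilinear maps evaluated at $(y,\dots,y)$.

**Lemma 5.** *For $\|y\|\le1$ and every $j$,*
$$
0\le F(y)\le1,\qquad F(y)\ge1-ke^{-q\sigma(y)^2},\qquad
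\|B(y)\|\le1,\qquad \langle y_j,B(y)\rangle=\frac{F(y)}{\sqrt{kq}} .
$$
*Moreover, $F(y)>0$ if and only if $\sigma(y)>0$.*

*Proof.* The eigenvalues $\ell_i$ of $\Gamma$ lie in $[0,1]$, and the smallest is $\sigma(y)^2$. The formula $F=\prod_i(1-(1-\ell_i)^q)$ gives the claims about $F$. It also gives $F\le q\sigma(y)^2$.

Since $I-(I-\Gamma)^q=\Gamma\sum_{i<q}(I-\Gamma)^i$, we have $\Gamma c=F\mathbf 1$. This is the inner product identity.

Finally, $\|B\|^2=c^\top\Gamma c/(kq)$. If $\Gamma$ is singular, then $\Gamma c=0$ and $B=0$. Otherwise $c=F\,\Gamma^{-1}\mathbf 1$, so $\|B\|^2\le F^2/(q\sigma(y)^2)\le1$. ∎

We need exactly unbiased estimates of $F(\mu)$ and $B(\mu)$. They must also stay close to the ranges in Lemma 5 on every sample, because they enter acceptance probabilities.

**Lemma 6.** *Let $N\ge16D^4$. There are weights $\lambda_1,\dots,\lambda_N$, depending only on $N$ and $D$, with $\sum_m|\lambda_m|\le16D^4/N$ and the following property. Let $Y_1,\dots,Y_N$ be bounded i.i.d. vectors in a separable Hilbert space, with mean $\mu$. Let $\bar Y_m$ be the average of the first $m$. For every polynomial map $f$ of degree at most $D$,*
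$$
\tilde f=f(\bar Y_N)+\sum_{m=1}^N\lambda_mf(\bar Y_m)\quad\text{satisfies}\quad\mathbb E\tilde f=f(\mu).
$$

*Proof.* Expand an $l$-linear term of $f(\bar Y_m)$, and group the index tuples by their pattern of coincidences. A pattern with $i$ distinct indices contributes a quantity that does not depend on $m$, multiplied by
$$
\frac{m(m-1)\cdots(m-i+1)}{m^l}.
$$
This factor is a polynomial in $1/m$ of degree at most $D$. Its constant term is 1 if $i=l$, and 0 otherwise. When $i=l$, independence shows that the quantity is the multilinear term evaluated at $\mu$. Hence $\mathbb Ef(\bar Y_m)=\varphi(1/m)$, where $\varphi$ has degree at most $D$ and $\varphi(0)=f(\mu)$.

It therefore suffices to find weights such that
$$
\varphi(0)-\varphi(1/N)=\sum_m\lambda_m\varphi(1/m) \tag{6}
$$
for all real polynomials of degree at most $D$. The identity then extends to vector coefficients by linearity.

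Let $m_0=4D^2$. Let $M$ be the maximum of $|\varphi|$ on $[0,1/m_0]$, and let $M'=\max_{m\le N}|\varphi(1/m)|$. Markov's polynomial inequality states that $\max_T|\varphi'|\le2D^2\max_T|\varphi|/|T|$ on an interval $T$. So $|\varphi'|\le2D^2m_0M$ on $[0,1/m_0]$.

Since $N\ge m_0^2$, every point of this interval is within $m_0^{-2}$ of a node $1/m$ with $m_0\le m\le N$. Thus $M\le M'+M/2$, and
$$
|\varphi(0)-\varphi(1/N)|\le\frac{2D^2m_0M}{N}\le\frac{16D^4}{N}M' .
$$
The left side of (6) is therefore a linear functional of $(\varphi(1/m))_{m\le N}\in\ell_\infty^N$ with norm at most $16D^4/N$. A Hahn–Banach extension supplies the weights. ∎

Our choice of $q$ ensures $16D^4/N\le\delta$. Apply Lemma 6 to the vectors (1) from block III. This gives unbiased estimates $\tilde F$ and $\tilde B$ that are always within $\delta$ of $F(\bar Y_N)$ and $B(\bar Y_N)$.

> **Algorithm 1: Monotone selection**
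>
> **Input:** calibration sample, score $g$, feature map $\psi$, levels $\xi_1,\dots,\xi_J$.
>
> 1. If $n$ is not admissible, return $\hat a_t=\xi_t$.
> 2. Compute $\hat h$ from block I, $\hat s$ from block II, and $\tilde F,\tilde B$ from block III.
> 3. Set $\hat w=(1-3\delta)\tilde F$ and $\hat b(x)=\frac12\langle\tilde B,\psi(x)-\psi(X_0)\rangle$.
> 4. With $v_t=\xi_t(1-\xi_t)$, return
> $$\hat a_t=\xi_t+\hat w\,\big(\hat h^{[\hat s]}_t-\xi_t\big)+\delta v_t\hat b .$$

**Theorem 7 (Exact Monotonicity).** *For every $n$, $g$ and $\psi$, Algorithm 1 returns a selector, has exact coverage, and is monotone. If $n$ is admissible, then under every $P$,*
$$
Q_j(\bar a_t,\bar a_{t+1})\ge4\beta F(\mu)\qquad\text{for all }j\text{ and }1\le t<J .
$$

*Proof.* The inadmissible case is immediate, so assume that $n$ is admissible.

*(Range.)* On every sample, $-\delta\le\hat w\le1-2\delta$ and $|\hat b|\le2$. Also $\hat a_0=0$ and $\hat a_J=1$. Let $\Delta=\xi_{t+1}-\xi_t\ge1/K$, so that $|v_{t+1}-v_t|\le\Delta$. If $\hat w\ge0$, then
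$$
\hat a_{t+1}-\hat a_t\ge(1-\hat w-2\delta)\Delta\ge0 .
$$
If $\hat w<0$, the increment is at least $(1-2\delta)\Delta-\delta$. This is nonnegative because $\delta\le1/(5K^4)$.

*(Coverage.)* Write $F=F(\mu)$, $W=(1-3\delta)F$ and $b(x)=\frac12\langle B(\mu),\psi(x)-\mathbb E\psi(X)\rangle$. By independence of the blocks and Lemma 6,
$$
\bar a_t=\xi_t+W\sum_s\mathbb P(\hat s=s)\big(h_t^{[s]}-\xi_t\big)+\delta v_tb . \tag{7}
$$
We have $\mathbb Eb(X)=0$. Lemmas 2 and 3 now give $\mathbb E\bar a_t(X)=\xi_t$, and interpolation gives exact coverage at every level.

*(Risk.)* Fix $j$ and $1\le t<J$, and write $Q=Q_j$. By (1) and Lemma 5,
$$
|b|\le1,\qquad Q(b,1)=\frac{\sqrt k}{2}\langle\mu_j,B(\mu)\rangle=\frac F{2\sqrt q}.
$$
Let $\pi$ be the law of $\hat s$ given $\mathcal E$. Set
$$
m=\sum_s\pi_sh^{[s]},\qquad z_t=\xi_t+W(m_t-\xi_t),\qquad \omega=W(1-\pi_0).
$$
Then $|z_t-\xi_t|\le\omega$ at every level.

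The event $\mathcal E$ depends only on block II. Hence $a'_t=z_t+\delta v_tb$ is the conditional mean of $\hat a_t$ given $\mathcal E$, and it takes values in $[0,1]$. The law of $\hat s$ is within total variation distance $\beta$ of $\pi$. By (7), $|\bar a_t-a'_t|\le\beta F$. Therefore
$$
Q(\bar a_t,\bar a_{t+1})\ge Q(a'_t,a'_{t+1})-2\beta F .
$$
Since $Q(b,b)=0$ and $v_t,v_{t+1}\le1/4$,
$$
\begin{aligned}
Q(a'_t,a'_{t+1})&=Q(z_t,z_{t+1})+\delta v_tQ(b,z_{t+1})+\delta v_{t+1}Q(z_t,b)\\
&\ge Q(z_t,z_{t+1})+\delta\,(v_t\xi_{t+1}-v_{t+1}\xi_t)\,Q(b,1)-\delta\omega/2 .
\end{aligned}
$$
Here $v_t\xi_{t+1}-v_{t+1}\xi_t=\xi_t\xi_{t+1}(\xi_{t+1}-\xi_t)\ge2/K^3$. By (2), the middle term is at least $6\beta F$. It remains to prove
$$
Q(z_t,z_{t+1})\ge\delta\omega/2 . \tag{8}
$$

If $\tau<2\varepsilon$, then $\hat s=0$ on $\mathcal E$, and both sides of (8) vanish.

Suppose that $\tau\ge2\varepsilon$. By Lemma 2, $Q(h_i,h_{i+1})\ge\gamma-N^{-1/2}\ge\varepsilon$ for $1\le i<J$. So Lemma 3 applies to $h$, with $2\kappa/K^4=10\delta$. On $\mathcal E$, the statistic $\hat\tau$ lies in a fixed interval of length $2\varepsilon$. By (5), $\pi$ is supported on $\{s,s+1\}$ for some $0\le s<S$.

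- If $s=0$, then $z=(1-\omega)h^{[0]}+\omega h^{[1]}$. Lemma 3 gives $Q(z_t,z_{t+1})\ge10\delta\omega$.
- If $s\ge1$, Lemma 3 gives $Q(m_t,m_{t+1})\ge10\delta$. Since $\sigma\ge\sigma_0$, Lemma 5 gives $F\ge1-\delta$, so $W\ge1-4\delta$. The selectors $z$ and $m$ thus differ by at most $4\delta$, and $Q(z_t,z_{t+1})\ge2\delta$.

This proves (8) and the stated inequality. Monotonicity follows from Lemma 1. ∎

**Remark (Computation).** The weights in Lemma 6 can be found by a linear program, using (6) for the monomials. The remaining steps involve sorting, $O(N)$ determinants and adjugates of $k\times k$ matrices, and kernel values $\langle\psi(x),\psi(x')\rangle$. The number of operations is polynomial in $n$, $k$ and $K$.

The guarantee costs little when the score is already strictly monotone.

**Theorem 8 (Efficiency).** *If $n$ is admissible and $\min\{\gamma,\sigma-\sigma_0\}\ge4K^3\varepsilon$, then*
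$$
\mathbb E\|\hat a_t-h_t^*\|_1\le\varepsilon\qquad\text{for every }t .
$$
*When $\gamma,\sigma>0$, the hypothesis holds once $n$ exceeds a fixed polynomial in $k$, $K$, $1/\gamma$ and $1/\sigma$.*

*Proof.* On $\mathcal E$ we have $\hat\tau\ge3K^3\varepsilon$, so $\hat s=S$. Apply Lemma 4 to block III as well. Except with probability $\beta$, it gives $\sigma(\bar Y_N)\ge\sigma_0$. In that case $\tilde F\ge1-2\delta$ and $\hat w\ge1-5\delta$.

Thus $\sup_x|\hat a_t(x)-\hat h_t(x)|\le6\delta$ with probability at least $1-2\beta$. By Lemma 2,
$$
\mathbb E\|\hat a_t-h_t^*\|_1\le6\delta+2\beta+\frac1{2\sqrt N}\le\varepsilon .
$$
The last claim follows from the formula for $\varepsilon$ and the bound $\sigma_0=O\big(\sqrt{kK\log(kKN)}\;N^{-1/16}\big)$. ∎

### 4.4 Score Refinement

A given score may be harmful, in which case it should be replaced. For a single target coverage, we can learn a score without any margin assumption.

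Take $J=2$ and $\xi_1=\xi$. Let $\mathcal F$ be a pointwise measurable class of $[0,1]$-valued functions that has pseudo-dimension $d$ and contains the constant $\xi$. The best harmless risk in the class is
$$
\mathrm{OPT}=\inf\Big\{\mathbb E[Lf(X)]/\xi:\ f\in\mathcal F,\ \mathbb Ef(X)=\xi,\ Q_j(f,1)\ge0\text{ for all }j\Big\}.
$$

**Theorem 9 (Oracle Inequality).** *Let $n$ be admissible, and let $\eta=C\sqrt{(d+\log(kKN))/N}$ for a sufficiently large absolute constant $C$. There is a monotone procedure with exact coverage, using $n+2N$ observations, such that*
$$
\mathbb E[L\mid\text{accepted at level }\xi]\le\mathrm{OPT}+\frac{71K^4\eta}{\xi\sigma}
$$
*under every $P$ with $\sigma\ge\sigma_0+64K^4\sqrt k\,\eta$.*

*Proof.* *(Construction.)* Use $N$ additional pairs to estimate $\mathbb Ef$, $\mathbb E[Lf]$ and $Q_j(f,1)$ for $f\in\mathcal F$. Also form the empirical means $\check\mu$ and $\check\psi$ of $Y$ and $\psi(X)$.

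Consider the functions whose estimated coverage is within $\eta$ of $\xi$ and whose estimates of $Q_j(f,1)$ are all at least $-\eta$. Among them, let $\check f$ minimize the estimate of $\mathbb E[Lf]$ to within $\eta$. If there is no such function, take $\check f=\xi$.

Let $\check\Gamma$ be the Gram matrix of $\check\mu$, and let $\check\sigma=\sigma(\check\mu)$. Define
$$
\zeta=\frac{\check\sigma}{\sqrt k}\sum_j(\check\Gamma^{-1}\mathbf 1)_j\,\check\mu_j,\qquad
\theta=\min\Big\{1,\frac{32K^4\eta}{\check\sigma}\Big\},
$$
with $\zeta=0$ and $\theta=1$ if $\check\sigma=0$. Then $\|\zeta\|\le1$ and $\langle\check\mu_j,\zeta\rangle=\check\sigma/\sqrt k$. The functions
$$
f_0=\xi+\frac{\langle\zeta,\psi-\check\psi\rangle}{2K},\qquad f_1=(1-\theta)\check f+\theta f_0
$$
take values in $[0,1]$. Append a fresh uniform variable $U'$ to every feature, and let $\psi$ ignore it. Run Algorithm 1 with the score $g(x,U')=U'-f_1(x)$.

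*(Validity.)* Theorem 7 applies conditionally on the additional pairs. For $J=2$, monotonicity amounts to the linear inequalities $Q_j(\bar a_1,1)\ge0$. These and exact coverage are preserved when we average over the additional pairs.

*(Efficiency.)* For a class of pseudo-dimension $d$, multiplied by a fixed function bounded by 1, the expected uniform deviation of empirical means is $O(\sqrt{d/N})$ [22, Sections 2.6 and 2.14]. Apply bounded differences and a union bound. With probability at least $1-1/N$, all the estimates above are within $\eta$ of their targets. We work on this event, with $C$ large enough that $\eta\ge\varepsilon$. Then
$$
|\mathbb E\check f-\xi|\le2\eta,\qquad Q_j(\check f,1)\ge-2\eta,\qquad \mathbb E[L\check f]\le\xi\,\mathrm{OPT}+3\eta .
$$
The assumption on $\sigma$ gives $\check\sigma\ge\sigma/2$. Hence $\theta=32K^4\eta/\check\sigma\le64K^4\eta/\sigma$, and
$$
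Q_j(f_0,1)=\frac{\sqrt k\,\langle\mu_j,\zeta\rangle}{2K}\ge\frac{\check\sigma-\sqrt k\,\eta}{2K}\ge\frac{\check\sigma}{4K}.
$$
It follows that $Q_j(f_1,1)\ge8K^3\eta-2\eta$. Also $|\mathbb Ef_1-\xi|\le2\eta$.

The events $\{g\le0\}$ and $\{V\le\xi\}$ are nested up to null sets, and their probabilities are $\mathbb Ef_1$ and $\xi$. They therefore differ on a set of probability at most $2\eta$. Thus $\gamma\ge8K^3\eta-4\eta\ge4K^3\varepsilon$, and Theorem 8 gives
$$
\mathbb E[L\bar a_1]\le\mathbb E[Lf_1]+2\eta+\varepsilon\le\xi\,\mathrm{OPT}+6\eta+\theta .
$$
The exceptional event adds at most $1/N\le\eta$. Divide by the coverage $\xi$ and use $\sigma\le1$. ∎

### 4.5 Degenerate Distributions

The linear independence condition is necessary. This remains true if we drop exact coverage and ask only for harmlessness.

**Theorem 10 (Impossibility).** *Consider any harmless procedure, with any sample size $n$. If $P$ is degenerate, then*
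$$
R_j(\bar a(u))=R_j(1)
$$
*under $P$, for every group $j$ and level $u$ at which the risk is defined.*

*Proof.* Fix $u$. After relabeling and scaling, $\sum_jc_jr_j=0$ with $c_1=1$. Let $\rho=R_1(1)$, or $\rho=1/2$ if group 1 has probability zero.

Suppose first that $0<\rho<1$. The signed measure $\nu=-\sum_jr_j$ has total mass zero. Write $\nu=\nu^+-\nu^-$, and define a finite measure $\Lambda$ on observations as follows:

- It is supported on $A=(1,0,\dots,0)$ and $L\in\{0,1\}$.
- On $L=1$, its feature measure is $\nu^+/(1-\rho)$.
- On $L=0$, its feature measure is $\nu^-/\rho$.

Then $\int_{\{X\in T\}}(L-\rho)\,d\Lambda=\nu(T)$ for every measurable $T$.

For $\theta\in[0,1]$, let $P_\theta=(P+\theta\Lambda)/M_\theta$, where $M_\theta$ is the total mass of $P+\theta\Lambda$. Under $P_\theta$, group 1 has mean loss $\rho$ whenever it has positive probability. The residual measures of $P_\theta$ therefore satisfy
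$$
M_\theta r_1^\theta=r_1+\theta\nu,\qquad M_\theta r_j^\theta=r_j\quad(j\ge2).
$$
Put $c_j(\theta)=(1-\theta)c_j+\theta$, so that $c_1(\theta)=1$. Then
$$
M_\theta\sum_jc_j(\theta)\,r_j^\theta=(1-\theta)\sum_jc_jr_j+\theta\sum_jr_j+\theta\nu=0 . \tag{9}
$$

Let $f_\theta$ be the mean acceptance function at level $u$ when the sample is drawn from $P_\theta$. Harmlessness gives $\int f_\theta\,dr_j^\theta\le0$ for every $j$. For $\theta$ close to 1, all the coefficients $c_j(\theta)$ are positive. Equation (9) then forces each of these integrals to vanish. Hence $Q_j^\theta(f_\theta,1)=0$ on an interval of values of $\theta$, where $Q_j^\theta$ is computed under $P_\theta$.

Now $M_\theta^{\,n+2}Q_j^\theta(f_\theta,1)$ is the integral of a fixed bounded function against $(P+\theta\Lambda)^{\otimes(n+2)}$. It is therefore a polynomial in $\theta$. Since it vanishes on an interval, it vanishes at $\theta=0$. Equation (3) gives the claim.

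If $\rho\in\{0,1\}$, then $L$ is almost surely constant on group 1. Mix $P$, with a small weight $\alpha$, with the law under which $A=(1,0,\dots,0)$, $L=1/2$, and $X$ has its $P$-conditional distribution given $A_1=1$. In the mixture, $L$ is independent of $X$ within group 1, and its mean there lies in $(0,1)$. The mixture has $r_1=0$, so the first case applies to it. The quantity $Q_j(\bar a(u),1)$ is polynomial in $\alpha$, and letting $\alpha\to0$ completes the proof. ∎

**Corollary 11 (Dichotomy).** *Let $\psi$ be separating and $n$ admissible. Under every nondegenerate $P$, Algorithm 1 strictly lowers the risk of every group at every coverage in $(0,1)$. Under every degenerate $P$, no harmless procedure lowers the risk of any group.*

*Proof.* For nondegenerate $P$ we have $F(\mu)>0$. The first claim follows from Theorem 7 and Lemma 1. The second is Theorem 10. ∎

**Remark.** The proof of Theorem 10 only adds observations that belong to a single group. It therefore also applies when the groups are known to be disjoint, provided membership is hidden at test time. Degeneracy is exceptional in the following sense. Along a segment from any distribution to a nondegenerate one, the Gram determinant of $\mu$ for a separating $\psi$ is a nonzero polynomial. Only finitely many points of the segment are degenerate.

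## 5 Examples

**Visible groups.** Suppose that $k=1$, or that the groups are disjoint and determined by $X$. The residual measures then live on disjoint sets, and $\gamma>0$ makes each of them nonzero. With a separating $\psi$, Theorem 8 applies to every strictly monotone score without a further assumption.

**Hidden groups under sufficiency.** Let $X$ be uniform on $[0,1]$, and let $L$ be Bernoulli with mean $X$, conditionally independent of $A$ given $X$. Take two complementary groups with
$$
\mathbb P(A_1=1\mid X=x)=\tfrac12+\kappa\big(x-\tfrac12\big),\qquad|\kappa|\le1 .
$$
The score $g(x)=x$ is the true conditional risk in both groups. It is strictly monotone for every $\kappa$.

The group means are $\frac12\pm\frac\kappa6$. For $\kappa\ne0$, the two residual densities change sign at different points. So $P$ is nondegenerate, and Algorithm 1 converges to the population selector. For $\kappa=0$, the residual measures coincide, and no harmless procedure improves either group. Population-level sufficiency therefore does not imply that a useful exact guarantee can be learned.

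**Small margins.** Let $k=1$ and $A\equiv1$. Let $X$ be uniform on $\{0,1\}$, and let $L$ be Bernoulli with mean $\frac12+\kappa(2X-1)$, where $0<\kappa\le\frac14$. For $g(x)=x$, $J=2$ and $\xi_1=\frac12$, we have $\gamma=\kappa/2$ and $h_1^*(0)-h_1^*(1)=1$.

Under the parameter $-\kappa$, a harmless procedure must have $\bar a_1(0)\le\bar a_1(1)$. The Kullback–Leibler divergence between the two sample laws is at most $16n\kappa^2$. By Pinsker's inequality, under the parameter $\kappa$,
$$
\bar a_1(0)-\bar a_1(1)\le2\sqrt{8n}\,\kappa\le12\gamma\sqrt n .
$$
Following the score thus requires a margin of order $n^{-1/2}$. For fixed $k$ and $K$, the margin requirement in Theorem 8 is within a factor $O(\sqrt{\log n})$ of this bound.

## 6 Conclusions

Monotonic selective risk can be enforced exactly from a finite sample, together with exact coverage, for overlapping groups that are hidden at test time. Linear independence of the residual measures decides whether the guarantee permits any improvement. When it holds, one polynomial-time procedure improves every group and approaches any strictly monotone input score. When it fails, every harmless procedure leaves all group risks unchanged.

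The guarantee averages over the calibration sample, so it does not assert monotonicity of every realized selector. The impossibility theorem concerns exact guarantees and does not rule out procedures that tolerate a small violation. Our sample size requirement is polynomial, but its exponents are large. Finding the optimal dependence on $k$, $K$ and $\sigma$, and treating infinite families of groups, are natural next steps.
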